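# Conditional Moments Reveal the Architecture in Model Heterogeneous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) methods such as Fed-CMA exchange only class conditional mean embeddings and a classifier head, so that each client's architecture can stay secret. We ask whether it does. For wide, randomly initialized ReLU encoders, we prove that a server that chooses its broadcasts can recover the depth exactly and all hidden widths, in order, to any prescribed relative accuracy. The number of rounds stays bounded as the widths grow, and the server never sees or chooses an input. The attack rests on an inverse spectral theorem: the first $4^{L-1}$ moments of the tangent kernel at a single input distinguish all such networks of depth at most $L$, even when the initialization scales are unknown.

## 1 Introduction

Anonymous (2022) use the term *model privacy* for the requirement that a client's architecture remain hidden. Their algorithm, Fed-CMA, addresses it by keeping the encoder on the client. The client uploads its head and the class means of its embeddings on a fixed private minibatch. We call these means *prototypes*, following Tan et al. (2022). The messages have the same format for every encoder, but their values may still depend on the architecture.

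Consider a supplier whose network came out of an expensive architecture search, and a coordinator who would like to copy it. The usual extraction attacks evaluate the network on chosen inputs. The coordinator cannot do this, and there is no public dataset. It can only move the targets toward which the supplier trains and watch how the prototypes follow.

We show that this is enough. Our contributions are as follows. (i) We prove that finitely many spectral moments of the single-input neural tangent kernel determine the depth and the ordered widths, with a Lipschitz inverse. (ii) We give an *echo attack* that measures these moments through Fed-CMA's messages. If the attacked class has one point in the minibatch, it takes $4^{\bar L-1}+2$ rounds for depth at most $\bar L$. (iii) We show that the server can undo the averaging over a generic minibatch of any fixed size. (iv) We prove that the width error in (ii) is optimal up to subpolynomial factors for small step sizes. Table 1 summarizes the closest work.

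| Work | NI | AL | BQ | PG |
|---|---|---|---|---|
| Fefferman (1994), Rolnick and Kording (2020) | × | ✓ | × | ✓ |
| Carlini et al. (2024) | × | × | × | ✓ |
| Oh et al. (2018) | × | × | – | × |
| Shuvo et al. (2026) | ✓ | × | – | × |
| **This work** | ✓ | ✓ | ✓ | ✓ |

Table 1: NI: No Input queries, AL: All Layer widths, BQ: Bounded number of Queries as widths grow, PG: Proved Guarantee.

## 2 Model Privacy Formulation

Fix one client and let $d$ be the latent dimension. Its encoder has parameters $\mathbf u=(W_l,\mathbf b_l)_{l=1}^L$ and computes
$$h_0=x\in\mathbb R^{n_0},\quad z_l=W_lh_{l-1}+\mathbf b_l\in\mathbb R^{n_l},\quad h_l=\max(z_l,0),\quad g(\mathbf u,x)=\sigma(z_L),$$
where $n_L=d$ and $\sigma$ is the sigmoid. The fully connected encoders of Anonymous (2022) have this form. The secret is $(L,n_1,\dots,n_{L-1})$.

For each class $k$ that it holds, the client fixes a set $\mathcal B^k$ of $b^k$ points, which we call *anchors*. In round $t=0,1,\dots$ it uploads its linear head $\mathbf v_t$ and the prototypes $m_t^k=\frac1{b^k}\sum_{x\in\mathcal B^k}g(\mathbf u_t,x)$. It then receives $\bar{\mathbf v}_t$ and $e_t^k\in[0,1]^d$, and takes one gradient step of size $\eta$ on
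$$\widehat{\mathcal L}(\mathbf u,\mathbf v)+\frac{\lambda_1}2p\|\mathbf v-\bar{\mathbf v}_t\|^2+\frac{\lambda_2}2\sum_k\frac{p^k}{b^k}\sum_{x\in\mathcal B^k}\|g(\mathbf u,x)-e_t^k\|^2 .\tag{1}$$
Here $\widehat{\mathcal L}$ is the mean cross-entropy on a random minibatch. If broadcasts lag uploads by one round, the server can wait after each probe, which doubles our round counts.

We let $d\to\infty$ under the following assumptions.

**Assumption 1.** *The depth $L\ge2$ is fixed. Initially the biases are zero, the entries of the $W_l$ are independent $N(0,\nu_l)$, and the head is independent of them with bounded norm. Each $n_l/d$ and each $d\nu_l$ has a finite positive limit.*

**Assumption 2.** *The data are deterministic with $\|x\|^2=O(d)$. The numbers of classes and anchors, the minibatch size, and the positive weights in (1) are fixed. The Gram matrix $(\langle x,x'\rangle/d)$ of the anchors has a positive definite limit.*

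**Assumption 3.** *$\theta:=\eta d\le d^{-c}$ for some $c>0$.*

Assumption 3 is weaker than the step size rule in the convergence theorem for Fed-CMA. That rule requires $1/\eta$ to be at least of order $\sqrt d$ times the smoothness constant of $g$. The last layer alone makes this constant of order $d$, so the rule gives $\eta=O(d^{-3/2})$.

The server attacks one class $k$, with anchors $x_1,\dots,x_b$. We drop the superscript $k$ and put $\lambda=\lambda_2p^k$. The *shape* of the encoder is $\vartheta=(q_1,\beta_1,\dots,\beta_{L-1},q_L)$, where
$$\beta_l=\frac{2d}{n_l},\qquad q_l=\frac{\|x_1\|^2}{d\nu_l}\prod_{i=1}^L\nu_i\prod_{i=1}^{L-1}\frac{n_i}2 .\tag{2}$$

The server sees this client's uploads and chooses its broadcasts freely. It knows $d,\eta,\lambda$, a bound $\bar L\ge L$, and a fixed compact interval $\mathcal I\subset(0,\infty)$ containing the entries of $\vartheta$. It does not know the data, the weights or the $\nu_l$. We write $\mathcal P=\bigsqcup_{L=2}^{\bar L}\mathcal I^{2L-1}$ for the set of candidate shapes, and $N=4^{\bar L-1}$.

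## 3 Recovery Results for Model Heterogeneous FL

To first order, a prototype responds to a change of target through the neural tangent kernel (Jacot et al., 2018). For one anchor, the kernel is the $d\times d$ matrix $\Theta=d^{-1}(\partial_{\mathbf u}z_L)(\partial_{\mathbf u}z_L)^\top$. Given a shape, define power series without constant term by
$$Y_1=q_1s,\qquad U_l=Y_l\big(s(1+\beta_lU_l)\big),\qquad Y_{l+1}=q_{l+1}s+U_l .\tag{3}$$
The middle equation determines $U_l$ one coefficient at a time. Write $Y_L=\sum_jc_j(\vartheta)s^j$ and $\mathbf c=(c_1,\dots,c_N)$.

Asymptotically, the $c_j$ are the free cumulants of $\Theta$ (Lemma 2). The first $j$ of them carry the same information as the first $j$ spectral moments. Equation (3) is a Gaussian, unequal-width form of a recursion of Hayase and Karakida (2021). Our first result inverts it.

**Theorem 1 (The spectrum determines the shape).** *Let $\vartheta,\vartheta'$ be shapes with positive entries and depths $L,L'$. If $c_j(\vartheta)=c_j(\vartheta')$ for all $j\le2^{L+L'-2}$, then $L=L'$ and $\vartheta=\vartheta'$. Moreover, there is $\kappa>0$ such that on $\mathcal P$,*
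$$\|\mathbf c(\vartheta)-\mathbf c(\vartheta')\|\ge\begin{cases}\kappa,&L\ne L',\\ \kappa\|\vartheta-\vartheta'\|,&L=L'.\end{cases}$$

No genericity is assumed, so equal widths and bottlenecks are covered.

Algorithm 1 in Section 4 estimates $\mathbf c$ and returns $(\hat L,\hat n_1,\hat n_2,\dots)$. Its parameter $R$ counts the rounds spent undoing the average. We begin with the case where there is no average to undo.

**Theorem 2 (One anchor).** *Let Assumptions 1–3 hold and $b=1$. Run Algorithm 1 with $R=0$, which takes $N+2$ rounds. For every $\epsilon>0$, with probability tending to one,*
$$\hat L=L\qquad\text{and}\qquad\max_{1\le l<L}\Big|\frac{\hat n_l}{n_l}-1\Big|\le d^{\epsilon}\big(d^{-1/2}+\theta^{1/3}\big).$$

When $b>1$, the response mixes $b^2$ kernels, which depend on the unknown angles between the anchors. The server can still succeed, and it need not know $b$.

**Theorem 3 (Any fixed number of anchors).** *Let Assumptions 1–3 hold, and suppose that $\lim\|x_1\|^2/d>\lim\|x_a\|^2/d$ for $2\le a\le b$. For every $\epsilon>0$ there is $R_0$, independent of $d$, with the following property. For each fixed $R\ge R_0$ and all large $d$, Algorithm 1 takes $N+R+2$ rounds and, with probability at least $1-\epsilon$, returns $\hat L=L$ and $\max_l|\hat n_l/n_l-1|\le\epsilon$.*

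The extra hypothesis only excludes a tie for the longest anchor.

For $\eta\le d^{-5/2}$, Theorem 2 locates every width to within $d^{1/2+\epsilon}$ neurons. The exponent $1/2$ cannot be improved.

**Theorem 4 (Lower bound).** *Suppose that the client holds one data point. Consider two encoders that differ only in having first hidden width $n_1$ or $n_1+r$. For any server and any number of rounds, the laws of the two transcripts are within total variation distance $r/(2\sqrt{n_1})$.*

**Role of training every layer:** The spectrum of the input–output Jacobian is a free multiplicative convolution of per-layer laws (Pennington et al., 2017). This operation is commutative, so it forgets the order of the layers. In the tangent kernel, each trained layer also adds a multiple of the identity, and these shifts do not commute with the multiplications. We show that $Y_L$ traces an irreducible plane curve of degree exactly $2^{L-1}$, from whose equation the layers can be removed one at a time.

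**Role of the sigmoid:** Fed-CMA uses a sigmoid to keep the embeddings bounded. On a small but positive fraction of the latent coordinates, the sigmoid makes one anchor dominate the mean. The server can find such coordinates, and on them the class behaves almost like a single point.

**Comparison with existing attacks:** Fefferman (1994), Rolnick and Kording (2020) and Grillo and Montúfar (2026) identify networks from the function they compute, which is unavailable here. Carlini et al. (2024) find the last hidden width from the rank of a matrix of outputs. This takes at least as many queries as that width, and an output dimension exceeding it. Our results need neither. Oh et al. (2018) and Shuvo et al. (2026) fingerprint architectures empirically, from queries and from radio side channels respectively. Malicious servers have been used to isolate and reconstruct training points (Fowl et al., 2022; Diana et al., 2026), but there the server knows the model and sets its weights. We know of no earlier guarantee for recovering an architecture from prototypes, and of no earlier inversion of (3).

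## 4 The Echo Attack

The server holds $\bar{\mathbf v}_t=0$ and keeps the targets of all other classes at $\frac12\mathbf 1$. Let
$$M=\operatorname{diag}\big(m_{0,i}(1-m_{0,i})\big),\qquad\tau=\exp\big(-(\log d)^{2/3}\big).$$
To *send the probe* $\xi_t\in\mathbb R^d$, the server broadcasts $e_t$ and computes the *response* $y_t$ as
$$e_t=\tfrac12\mathbf 1+\operatorname{clip}(\tau M^{-1}\xi_t),\qquad y_t=\frac{M^{-1}\big[(m_{t+1}-m_t)-(m_1-m_0)\big]}{\lambda\theta\tau}.\tag{4}$$
Here clip truncates each coordinate to $[-\sqrt\tau/2,\sqrt\tau/2]$. Thus every target is a valid prototype, and it differs from a constant by $o(1)$ in each coordinate.

**Algorithm 1** Echo attack

**At Server:**

1. Send $\xi_0=0$. Put $B=\lfloor d/(N\sqrt{\max(R,1)})\rfloor$.
2. *Select.* Send independent probes $\xi_1,\dots,\xi_R\sim N(0,I_d)$. Let $S$ be the $NB$ coordinates with the largest scores $\hat H_i=R^{-1}\sum_{t=1}^R\xi_{t,i}y_{t,i}$. If $R=0$, take the first $NB$ coordinates. Split $S$ in increasing order into blocks $S_1,\dots,S_N$ of size $B$, with coordinate projections $P_1,\dots,P_N$.
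3. *Echo.* Draw a fresh $\zeta\sim N(0,I_d)$. Send $\xi_{R+1}=P_1\zeta$, and then $\xi_{R+j}=P_jy_{R+j-1}$ for $j=2,\dots,N$. For $j=1,\dots,N$, record
$$\hat c_j=d^{-1}(d/B)^j\langle P_1\zeta,y_{R+j}\rangle .$$
4. *Fit.* Let $\hat\vartheta$ minimize $\|\mathbf c(\cdot)-\hat{\mathbf c}\|$ over $\mathcal P$. Return its depth $\hat L$ and $\hat n_l=2d/\hat\beta_l$.

Step 3 plays each response back on unused coordinates. Correlating with the first probe then sums the kernel over cycles of distinct indices. Kong and Valiant (2017) use such cycles to estimate population spectra. The random estimates of traces and diagonals follow Hutchinson (1989) and Bekas et al. (2007). The size of the problem in Step 4 does not depend on $d$.

## 5 Examples

These examples evaluate the limiting formulas. We ran no simulations.

For one hidden layer, (3) gives $Y_2=q_2s+q_1s/(1-\beta_1q_1s)$, and hence
$$n_1=2d\,c_2^3/c_3^2 .$$
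The networks `MLP1` and `MLP2` of Anonymous (2022) have $d=84$ and $n_1=512$ or $256$. For them $c_2^3/c_3^2$ is about $3.05$ or $1.52$, whatever the input and the initialization scales.

In general $c_2=\sum_{l<L}\beta_l(q_1+\dots+q_l)^2$, which already shows the effect of order. Table 2 compares two networks that differ only by swapping their hidden widths.

| Hidden widths | $c_1$ | $c_2$ | $c_3$ |
|---|---|---|---|
| $(2d,\ d)$ | 3 | 9 | 45 |
| $(d,\ 2d)$ | 3 | 6 | 24 |

Table 2: Limiting echoes for $L=3$ and $q_1=q_2=q_3=1$.

## 6 Conclusion

Keeping the encoder on the client does not provide model privacy against an active server. The prototypes' response to their targets determines the depth and the ordered widths in a bounded number of rounds.

Our guarantees are asymptotic and concern fully connected encoders at the start of training. The constants $1/\kappa$ and $R_0$ may be very large. Three questions remain open. (i) Do polynomially many moments in $L$ suffice in Theorem 1? (ii) Can a server that follows the protocol recover the architecture? (iii) What is revealed about convolutional or pretrained encoders?

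## A Additional Preliminaries

### A.1 Notation and standard facts

We write $X\prec Y$, or $X=O_\prec(Y)$, if $\mathbb P(\|X\|>d^\epsilon Y)\to0$ for every $\epsilon>0$. Other bounds on random quantities hold with probability tending to one, unless a probability is stated. Constants $C$ depend on neither $d$ nor $R$, while $O(\cdot)$ may depend on $R$. Unmarked norms are Euclidean or operator norms, and traces are unnormalized. Network quantities are evaluated at $\mathbf u_0$ unless stated otherwise. Put $\varepsilon_d=d^{-1/2}+\theta^{1/3}$.

**Gaussian matrices.** We have $\|W_l\|\le C$, and all moments of $\|W_l\|$ are bounded. For a polynomial $f$ in the entries, the Poincaré inequality gives $\operatorname{Var}f\le(C/d)\,\mathbb E\|\nabla f\|^2$. If $f$ has bounded degree, hypercontractivity bounds each $L^p$ norm of $f-\mathbb Ef$ by a constant times its $L^2$ norm.

**Free cumulants.** Let $\psi(s)=\sum_{j\ge1}\mu_js^j$ be the moment series of a spectral distribution. Its free cumulant series $\phi$ is defined by $\psi=\phi(s(1+\psi))$ (Nica and Speicher, 2006). Adding $QI$ to the matrix adds $Qs$ to $\phi$.

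Let $A\succeq0$ be deterministic, with bounded norm and size of order $d$. Let $W$ have $n\asymp d$ rows and independent $N(0,\nu)$ entries, with $\nu\asymp1/d$. Then the $j$th free cumulant of $WAW^\top$ is
$$n^{j-1}\nu^j\operatorname{tr}A^j+O_\prec(1/d).\tag{5}$$
This is the Marchenko–Pastur law, with the error bound from Theorem 1.1 of Bai and Silverstein (2004), applied along subsequences.

**The forward pass.** Given layer $l-1$, the vectors $(z_{l,i}(x))_x$, with $x$ ranging over the anchors, are i.i.d. centered Gaussian over $i$. Their covariance is $\nu_l$ times the Gram matrix of the $h_{l-1}(x)$. The positive parts of the coordinates of a nondegenerate Gaussian vector are linearly independent. By induction and the law of large numbers, all these covariances therefore have positive definite limits. For each anchor and each deterministic $\delta>0$, which may depend on $d$, it follows that
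$$\|z_l\|_\infty\le C\sqrt{\log d},\qquad\#\{i:|z_{l,i}|\le\delta\}\prec\delta d.\tag{6}$$
Writing $n_l^+$ for the number of active neurons, we also have
$$n_l^+=\tfrac12n_l+O_\prec(\sqrt d),\qquad\|h_l\|^2=\tfrac12n_l\nu_l\|h_{l-1}\|^2+O_\prec(\sqrt d).\tag{7}$$
By (6), $\|M^{-1}\|\le e^{C\sqrt{\log d}}\prec1$. Also $1/\tau\prec1$.

### A.2 Decoupling the weights

We use the conditioning method of Bolthausen (2014), applied to deep networks by Yang (2020).

**Lemma 1.** *Let $\mathcal F$ be generated by independent randomness and a bounded number of adaptively chosen products $W_lv$ or $W_l^\top v$. On an enlarged probability space there is a copy $(\tilde W_l)$ of $(W_l)$, independent of $\mathcal F$, such that each $W_l-\tilde W_l$ has bounded rank. If only products $W_lv$ are used, then $W_l-\tilde W_l$ vanishes on the orthogonal complement of those $v$.*

*Proof.* Let $\Pi_l$ and $\Pi_l'$ project onto the orthogonal complements of the vectors multiplied by $W_l$ and $W_l^\top$, respectively. Each product reveals linear functionals of a Gaussian matrix, chosen as a function of the past. By induction, given $\mathcal F$, the family $(\Pi_l'W_l\Pi_l)$ has the law of $(\Pi_l'W_l'\Pi_l)$ for an independent copy $(W_l')$. Take $\tilde W_l=W_l'+\Pi_l'(W_l-W_l')\Pi_l$. □

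The lemma applies to the $\sigma$-field $\mathcal F_0$ of the initial forward passes of all anchors. It also applies to all forward and backward passes, messages and random choices in a bounded number of rounds. Indeed, the current weights are always the initial weights plus rank-one terms that have already been computed.

### A.3 The response matrix

A superscript $a$ refers to the anchor $x_a$. Let $D_l^a=\operatorname{diag}(1_{z_l^a>0})$ and $Q_l^{aa'}=(\langle h_{l-1}^a,h_{l-1}^{a'}\rangle+1)/d$. By the chain rule, the kernels $\Theta_l^{aa'}=d^{-1}(\partial_{\mathbf u}z_l^a)(\partial_{\mathbf u}z_l^{a'})^\top$ satisfy
$$\Theta_1^{aa'}=Q_1^{aa'}I,\qquad\Theta_{l+1}^{aa'}=Q_{l+1}^{aa'}I+W_{l+1}D_l^a\Theta_l^{aa'}D_l^{a'}W_{l+1}^\top .\tag{8}$$
Let $\bar J=\partial_{\mathbf u}m$, $w_i^a=\sigma'(z_{L,i}^a)/(bM_{ii})$ and $\Lambda^a=\operatorname{diag}(w_i^a)$. Define
$$H=d^{-1}M^{-1}\bar J\bar J^\top M^{-1}=\sum_{a,a'}\Lambda^a\Theta_L^{aa'}\Lambda^{a'}.$$
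Since $\sigma'=\sigma(1-\sigma)$ is a concave function of $\sigma$, we have $w_i^a\ge0$ and $\sum_aw_i^a\le1$. If $b=1$, then $w_i^1=1$. In all cases $\|H\|\le C$.

Given $\mathcal F\supseteq\mathcal F_0$ as in Lemma 1, define $\tilde\Theta$ and $\tilde H$ by replacing $W_l$ with $\tilde W_l$ in (8), while keeping $D$, $Q$ and $\Lambda$. Then $\Theta-\tilde\Theta$ and $H-\tilde H$ have bounded rank and norm. Put
$$A^{aa'}=d\nu_L\,D_{L-1}^a\tilde\Theta_{L-1}^{aa'}D_{L-1}^{a'} .$$
These matrices are independent of $\tilde W_L$ and have norm at most $C$.

## B Proof of the Spectral Result

**Lemma 2.** *For each fixed $j$,*
$$Q_L^{11}1_{j=1}+d^{-1}\operatorname{tr}(A^{11})^j=c_j(\vartheta)+O_\prec(d^{-1/2}).$$
*The $j$th free cumulant of $\Theta_L^{11}$ satisfies the same estimate.*

*Proof.* Drop the superscripts. Put $A_0=0$, $A_l=D_l\tilde\Theta_lD_l$ and
$$\Gamma_l(s)=Q_ls+d^{-1}\sum_{j\ge1}\operatorname{tr}(d\nu_lA_{l-1})^js^j .$$
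Identities between series below hold coefficientwise, up to $O_\prec(d^{-1/2})$.

Let $\alpha=n_l^+/d$, and compress $\tilde\Theta_l$ to its active coordinates. Apply (5) conditionally on $\mathcal F$ and $A_{l-1}$. The compression has cumulant series $\alpha^{-1}\Gamma_l(\alpha s)$. If $\psi$ is its moment series, then
$$G(s):=\Gamma_{l+1}(s)-Q_{l+1}s=\alpha\,\psi(d\nu_{l+1}s).$$
The relation between moments and cumulants now gives
$$G=\Gamma_l\big(\chi_ls(1+G/\alpha)\big),\qquad\chi_l=n_l^+\nu_{l+1}.$$
Thus the series $\Gamma_l(\chi_l\cdots\chi_{L-1}s)$ satisfy (3), with $d/n_l^+$ in place of $\beta_l$ and $Q_l\chi_l\cdots\chi_{L-1}$ in place of $q_l$. By (7), these values agree with (2) up to $O_\prec(d^{-1/2})$. Each step of (3) is polynomial in the coefficients and parameters, which proves the first claim. For the second, apply (5) to $\tilde W_L$ and use that $\Theta_L-\tilde\Theta_L$ has bounded rank and norm. □

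Define polynomials in $(s,y)$ by
$$F_1=y-q_1s,\qquad G_l(s,y)=F_l\big(s(1+\beta_ly),y\big),\qquad F_{l+1}(s,y)=G_l(s,y-q_{l+1}s).$$
By induction, $F_l(s,Y_l(s))=0$ and $F_l(0,y)=y$. The next proof reads the last substitution from the leading terms, in the spirit of the factorization of plane automorphisms (Jung, 1942).

**Lemma 3.** *$F_L$ is irreducible over $\mathbb C$ and has degree $2^{L-1}$. At each depth, the map $\vartheta\mapsto F_L$ and its derivative are injective.*

*Proof.* We show by induction that $F_l$ is irreducible of degree $r=2^{l-1}$ and contains $s^r$ with a coefficient $\gamma\ne0$. This is clear for $l=1$.

In passing to $G_l$, the monomial $s^iy^j$ becomes a polynomial of degree $2i+j$. Subject to $i+j\le r$, this reaches $2r$ only at $(i,j)=(r,0)$. Consequently:

(a) As a polynomial in $s$, $G_l$ has leading coefficient $\gamma(1+\beta_ly)^r$ and constant coefficient $y$.

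(b) The top homogeneous part of $F_{l+1}$ is $\gamma\beta_l^r\,s^r(y-q_{l+1}s)^r$.

By (b), $F_{l+1}$ has degree $2r$ and contains $s^{2r}$. By Gauss's lemma, $F_l$ is irreducible in $\mathbb C(y)[s]$. So is $G_l$, which arises by rescaling $s$ by a unit of $\mathbb C(y)$. The two coefficients in (a) are coprime, so $G_l$ is irreducible in $\mathbb C[s,y]$. An invertible linear substitution turns it into $F_{l+1}$, which completes the induction.

Write $[\,\cdot\,]$ for coefficient extraction. By (b) and (a),
$$q_{l+1}=-\frac{[s^{r+1}y^{r-1}]F_{l+1}}{r\,[s^ry^r]F_{l+1}},\qquad\beta_l=\frac{[s^ry]G_l}{r\,[s^ry^0]G_l}.$$
Hence $F_{l+1}$ determines in turn $q_{l+1}$, $G_l$, $\beta_l$ and $F_l(s,y)=G_l(s/(1+\beta_ly),y)$. Repeating this down to $F_1$ recovers $\vartheta$. The denominators in the display are nonzero. Differentiating the same formulas shows that a direction $\dot\vartheta$ with $\dot F_L=0$ must be zero. □

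*Proof of Theorem 1.* Write $F=F_L$. Since $F(0,y)=y$, the curve $F=0$ is smooth at the origin, with branch $y=Y_L(s)$. For a polynomial $P$, the order of vanishing of $P(s,Y_L(s))$ is the intersection multiplicity of $P$ and $F$ at the origin. Since $F$ is irreducible, Bézout's theorem gives
$$\operatorname{ord}_sP(s,Y_L(s))>\deg P\cdot\deg F\quad\Longrightarrow\quad F\text{ divides }P.\tag{9}$$

Let $F'$ be the polynomial of $\vartheta'$. Under the hypothesis, $F'(s,Y_L(s))$ vanishes to order greater than $2^{L+L'-2}$, so $F$ divides $F'$. Both are irreducible and equal $y$ at $s=0$, so $F=F'$. Lemma 3 gives $L=L'$ and $\vartheta=\vartheta'$.

Next suppose that $\dot{\mathbf c}=0$ in a direction $\dot\vartheta$, with $L\le\bar L$. Differentiating $F(s,Y_L(s))=0$ gives $\dot F(s,Y_L(s))=O(s^{N+1})$. Since $\deg\dot F\le\deg F$, (9) makes $\dot F$ a scalar multiple of $F$. The scalar is zero because $\dot F(0,y)=0$. Lemma 3 then gives $\dot\vartheta=0$.

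Thus $\mathbf c$ is an injective immersion at each depth, and so has a Lipschitz inverse on the compact set $\mathcal I^{2L-1}$. The images for different depths are disjoint compact sets, and so are a positive distance apart. □

## C The Client's Response

A single changed ReLU gate can alter the kernel by a constant in operator norm. To linearize the dynamics, we therefore need the signals to be spread over many neurons.

A *word* is a product of a bounded number of factors, composed along the layers. Each factor is $W_l$ or $W_l^\top$ with $l\ge2$, or an $\mathcal F_0$-measurable diagonal matrix with bounded entries. A vector $v\in\mathbb R^d$ is *flat* if $\|\mathcal Wv\|_\infty\prec1$ for every word $\mathcal W$ starting at layer $L$, including the identity.

A vector is an *ideal probe* if, conditionally on some $\sigma$-field containing the initial weights, it is centered Gaussian with covariance of norm $O(1)$.

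**Lemma 4.** *If $\xi^*$ is an ideal probe, then $M^{-1}\xi^*$ is flat. Every $\mathcal F_0$-measurable $v$ with $\|v\|_\infty\prec1$ is flat.*

*Proof.* Each coordinate of $\mathcal WM^{-1}\xi^*$ is conditionally centered Gaussian with variance $\prec1$. A union bound gives the first claim.

For the second, apply Lemma 1 to $\mathcal F_0$ and condition on $\mathcal F_0$. First consider a word $\tilde{\mathcal W}$ in the $\tilde W_l$, starting at any layer, and a measurable vector $v$ at that layer. For diagonal sign matrices $\Sigma_l$, the substitution $\tilde W_l\mapsto\Sigma_l\tilde W_l\Sigma_{l-1}$ preserves the law. It multiplies $\tilde{\mathcal W}$ by the sign matrices of its two end layers. Hence $\mathbb E\tilde{\mathcal W}$ is zero or diagonal, and each coordinate of $\tilde{\mathcal W}v$ has mean $O(\|v\|_\infty)$. By the Poincaré inequality, its variance is $O(\|v\|^2/d)$. Hypercontractivity and a union bound give $\|\tilde{\mathcal W}v\|_\infty\prec1$ whenever $\|v\|_\infty\prec1$.

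Now let $X_l$ and $Z_l$ have columns $h_{l-1}(x)$ and $z_l(x)$, over all anchors. Then
$$W_l-\tilde W_l=(Z_l-\tilde W_lX_l)(X_l^\top X_l)^{-1}X_l^\top,\qquad\|(X_l^\top X_l)^{-1}\|\le C/d.$$
Telescope $\mathcal Wv-\tilde{\mathcal W}v$ so that only decoupled factors stand to the left of each difference. Each term is then a linear combination, with coefficients $\prec1$, of decoupled words applied to columns of $X_l$ or $Z_l$. Since $l\ge2$, these columns have entries $\prec1$ by (6). The previous paragraph applies to them. □

**Lemma 5.** *Suppose that the server sends $\xi_0=0,\xi_1,\dots,\xi_T$, with $T$ fixed, and that $\|\xi_t-\xi_t^*\|\prec\varepsilon_d\sqrt d$ for ideal probes $\xi_t^*$. Then $\|y_t-H\xi_t^*\|\prec\varepsilon_d\sqrt d$ for $1\le t\le T$.*

*Proof.* Take $\xi_0^*=0$, and write $J_t(x)=\partial_{\mathbf u}g(\mathbf u_t,x)$.

*The weights move little.* On the ball $\|\mathbf u-\mathbf u_0\|\le1$, every data point has $\|h_l\|\le C\sqrt d$, and $z_l$ is $C\sqrt d$-Lipschitz in $\mathbf u$. The head moves by $O(\eta\sqrt d)$ per round and so stays bounded. Hence $\|\nabla_{\mathbf u}\widehat{\mathcal L}\|=O(\sqrt d)$, and the last term of (1) has gradient $O(d)$. By induction on $t$,
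$$\|\mathbf u_t-\mathbf u_0\|=O(\theta),\qquad\|z_l(\mathbf u_t,x)-z_l(\mathbf u_0,x)\|=O(\theta\sqrt d).$$

*The backward pass.* Fix an anchor. We count changed gates as in Allen-Zhu et al. (2019). A gate can change only if $|z_{l,i}|\le\theta^{2/3}$ initially or if $z_{l,i}$ has moved by more than $\theta^{2/3}$. By (6) and the last display, there are $O_\prec(\theta^{2/3}d)$ such neurons.

Let $v$ be flat. The blocks of $J_t^\top v$ are $\delta_l^t(h_{l-1}^t)^\top$ and $\delta_l^t$, where $\delta_L=\operatorname{diag}(\sigma'(z_L))v$ and $\delta_l=D_lW_{l+1}^\top\delta_{l+1}$ are evaluated at time $t$. We have $\|\delta_L^t-\delta_L^0\|\prec\theta\sqrt d$, and
$$\|\delta_l^t-\delta_l^0\|\prec\|\delta_{l+1}^t-\delta_{l+1}^0\|+\theta\sqrt d+(\theta^{2/3}d)^{1/2}\,\|W_{l+1}^\top\delta_{l+1}^0\|_\infty .$$
Flatness and downward induction give $\|(J_t-J_0)^\top v\|\prec\theta^{1/3}d$.

Clipping leaves $\tau M^{-1}\xi_t^*$ unchanged, because $\|M^{-1}\xi_t^*\|_\infty\le e^{C\sqrt{\log d}}\log d=o(\tau^{-1/2})$. Clipping is also 1-Lipschitz. For the attacked class, therefore,
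$$g(\mathbf u_t,x)-e_t=\big(g(\mathbf u_0,x)-\tfrac12\mathbf 1\big)-\tau M^{-1}\xi_t^*+O_\prec(\varepsilon_d\sqrt d).$$
For other classes the probe term is absent. Both main terms are flat by Lemma 4. The cross-entropy contributes $O(\theta d^{-1/2})$ to the step. Thus
$$\mathbf u_{t+1}-\mathbf u_t=\Delta+\eta\lambda\tau\bar J^\top M^{-1}\xi_t^*+O_\prec(\varepsilon_d\theta).\tag{10}$$
Here $\Delta$ is a fixed linear combination of the vectors $\eta J_0(x)^\top(g(\mathbf u_0,x)-\frac12\mathbf 1)$ and does not depend on $t$.

*The forward pass.* Let $\Delta_t$ be the sum of the main terms of (10) over the rounds before $t$. It is a bounded sum of vectors $\eta J_0(x)^\top v$ with $v$ flat, and $\|\Delta_t\|\prec\theta$.

At any anchor, let $\dot z_l$ be the derivative of $z_l$ in the direction $\Delta_t$. It is a bounded sum of words applied to flat vectors, with coefficients of the form $\eta(\langle h,h'\rangle+1)=O(\theta)$. Hence $\|\dot z_l\|_\infty\prec\theta$.

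The linearization of ReLU is exact unless $|z_{l,i}|\le|\dot z_{l,i}|$. By (6), this happens on $O_\prec(\theta d)$ coordinates, each with error $O_\prec(\theta)$. The product of a weight change and an activation change is $O_\prec(\theta^2\sqrt d)$. Induction on $l$ gives
$$z_l(\mathbf u_0+\Delta_t)=z_l+\dot z_l+O_\prec(\theta^{3/2}\sqrt d).$$
Expand the sigmoid, and use the Lipschitz bound for the error in (10). This yields
$$m_t=m_0+\bar J\Delta_t+O_\prec(\varepsilon_d\theta\sqrt d).$$
On substituting into (4), the drift $\bar J\Delta$ cancels. The claim follows because $\|M^{-1}\|/\tau\prec1$. □

## D Proof of the Recovery Results

Let $\omega=\max_{k\le N}B^{-1}\sum_{i\in S_k}(1-w_i^1)$. This measures how far the selected blocks are from responding through $x_1$ alone.

**Lemma 6.** *For fixed $R$ and $j\le N$, we have $|\hat c_j-c_j(\vartheta)|\le C\omega+O_\prec(\varepsilon_d)$.*

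*Proof.* The selection probes are ideal. Put $\xi_{R+1}^*=P_1\zeta$ and $\xi_{R+j}^*=P_jH\xi_{R+j-1}^*$. These are ideal too, because $\zeta$ is independent of the weights and the blocks. Lemma 5 and induction on $j$ give $\|y_{R+j}-H\xi_{R+j}^*\|\prec\varepsilon_d\sqrt d$.

A Gaussian quadratic form with bounded matrix is within $O_\prec(\sqrt d)$ of its trace. Therefore
$$\langle P_1\zeta,y_{R+j}\rangle=\operatorname{tr}(P_1HP_2H\cdots P_jH)+O_\prec(\varepsilon_dd).$$
Apply Lemma 1 to the history $\mathcal F$ up to the choice of the blocks. Replacing $H$ by $\tilde H$ changes the trace by $O(1)$.

For $j\ge2$, consecutive blocks are disjoint, so the diagonal terms $Q_L^{aa'}\Lambda^a\Lambda^{a'}$ drop out. With $a_0'=a_j'$, the trace becomes
$$\sum_{a_1,a_1',\dots,a_j,a_j'}\operatorname{tr}\prod_{k=1}^j\bigg[\frac{\tilde W_L^\top\Lambda^{a_{k-1}'}P_k\Lambda^{a_k}\tilde W_L}{d\nu_L}\,A^{a_ka_k'}\bigg].$$
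Condition on $\mathcal F$ and on $\tilde W_l$ for $l<L$. The $j$ fractions use disjoint rows of $\tilde W_L$, so they are independent. The $k$th has mean $(B/d)\,\Omega_k^{a_{k-1}'a_k}I$, where
$$\Omega_k^{aa'}=B^{-1}\sum_{i\in S_k}w_i^aw_i^{a'}.$$
The gradient of the trace in $\tilde W_L$ has mean squared norm $O(d)$, so the trace has variance $O(1)$. Hence
$$\hat c_j=\sum_{a_1,\dots,a_j'}\Big(\prod_{k=1}^j\Omega_k^{a_{k-1}'a_k}\Big)\frac1d\operatorname{tr}\prod_{k=1}^jA^{a_ka_k'}+O_\prec(\varepsilon_d).$$
For $j=1$ the same computation applies, with the additional term $\sum_{a,a'}\Omega_1^{aa'}Q_L^{aa'}$.

Since $w_i^a\ge0$ and $\sum_aw_i^a\le1$, we have $|\Omega_k^{aa'}-1_{a=a'=1}|\le2\omega$. Replacing each $\Omega$ by this indicator costs at most $C\omega$. What remains is the expression in Lemma 2. □

**Lemma 7.** *Under the hypotheses of Theorem 3, for every $\rho>0$,*
$$\lim_{R\to\infty}\limsup_{d\to\infty}\mathbb P(\omega>\rho)=0.$$

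*Proof.* Let $w_i=(w_i^a)_{a\le b}$ and $\mathcal K^{aa'}=Q_L^{aa'}+d^{-1}\operatorname{tr}A^{aa'}$. The block matrices $(\tilde\Theta_l^{aa'})_{a,a'}$ are positive semidefinite by (8), so $\mathcal K\succeq0$.

Apply Lemma 2 with $j=1$ to each anchor. Since $c_1=\sum_lq_l$, (2) shows that $\mathcal K^{aa}$ is asymptotic to a common positive multiple of $\|x_a\|^2/d$. Thus $\mathcal K^{aa}\le\mathcal K^{11}-\gamma$ for $a>1$, with a constant $0<\gamma\le\mathcal K^{11}$. The vector $w_i$ is a convex combination of $0$ and the standard basis vectors. By convexity,
$$w_i^\top\mathcal Kw_i\le\sum_aw_i^a\mathcal K^{aa}\le\mathcal K^{11}-\gamma(1-w_i^1).\tag{11}$$

*The scores approximate $w_i^\top\mathcal Kw_i$.* By Lemma 5 and $\|\xi_t\|_\infty\prec1$, replacing $y_t$ with $H\xi_t$ changes the score vector by $o(\sqrt d)$. After this replacement, the $i$th score has conditional mean $H_{ii}$ and variance at most $2\|H\|^2/R$.

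Moreover, $\|H-\tilde H\|_F=O(1)$. Over the randomness of $\tilde W_L$, the entry $\tilde H_{ii}$ has mean $w_i^\top\mathcal Kw_i$ and variance $O(1/d)$. By Markov's inequality, with probability at least $1-CR^{-1/4}-o(1)$,
$$\sum_i\big(\hat H_i-w_i^\top\mathcal Kw_i\big)^2\le2dR^{-3/4}.$$
For large $d$ we have $|S|\ge d/(2\sqrt R)$. On this event, Cauchy–Schwarz bounds the average absolute error over any set of size $|S|$ by $2R^{-1/8}$.

*Good coordinates exist.* The weight $w_i^1$ is a continuous function of $(z_{L,i}^1,\dots,z_{L,i}^b)$. It tends to $1$ along $(-T,-2T,\dots,-2T)$ as $T\to\infty$. For each $\delta>0$, the condition $w_i^1>1-\delta$ therefore defines a nonempty open subset of $\mathbb R^b$.

These vectors are conditionally i.i.d. Gaussian with a nondegenerate limiting covariance. So the condition holds for at least $\pi(\delta)d$ coordinates, for some constant $\pi(\delta)>0$. On those coordinates, $w_i^\top\mathcal Kw_i\ge\mathcal K^{11}-C\delta$.

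If $R^{-1/2}<\pi(\delta)$, choose $|S|$ of them. Their average score is at most that of $S$. With (11), this gives
$$\frac\gamma{|S|}\sum_{i\in S}(1-w_i^1)\le C\delta+4R^{-1/8}.$$
The left side is at least $\gamma\omega/N$. Choose $\delta$ small and then $R$ large. □

*Proof of Theorems 2 and 3.* The true shape lies in $\mathcal P$, so
$$\|\mathbf c(\hat\vartheta)-\mathbf c(\vartheta)\|\le2\|\hat{\mathbf c}-\mathbf c(\vartheta)\|.$$
If the right side is below $\kappa$, Theorem 1 gives $\hat L=L$ and
$$|\hat n_l/n_l-1|=|\beta_l/\hat\beta_l-1|\le C\|\hat{\mathbf c}-\mathbf c(\vartheta)\|.$$
For $b=1$ we have $\omega=0$, and Lemma 6 gives Theorem 2. For general $b$, Lemmas 6 and 7 give Theorem 3. In both cases the server uses only the uploads of rounds $0,\dots,R+N+1$. □

*Proof of Theorem 4.* A first-layer neuron that is inactive on the client's only point has zero output, and its incoming weights and bias have zero gradient. It stays inactive and never affects a message. Given the number of active first-layer neurons, the remaining weights have the same law in both encoders.

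The two transcripts are therefore obtained by applying the same Markov kernel to $\operatorname{Bin}(n_1,\frac12)$ and $\operatorname{Bin}(n_1+r,\frac12)$. By unimodality, the total variation distance between $\operatorname{Bin}(n,\frac12)$ and $\operatorname{Bin}(n+1,\frac12)$ is half the largest atom of the former, which is at most $1/(2\sqrt n)$. Summing over $n=n_1,\dots,n_1+r-1$ gives the bound. □
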